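# The Value of Uncertainty Estimates in Online Planning: Sharp Rates for Independent Gaussian Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

A value network that guides a tree search may also report its uncertainty. We ask how much search such reports can replace. We study worst-case deterministic trees with a long horizon, where the value errors consist of i.i.d. noise and an arbitrary bounded bias. Suppose the noise is Gaussian, with a correctly reported standard deviation that is bounded away from zero and infinity. We prove that the minimax regret per step with $T$ queries per step is $(c+o(1))/\ln T$, and we give a formula for $c$.

Exact variances can be worth an arbitrarily large power of the search budget. Estimates that lie between the true standard deviation and $\kappa$ times it lose at most a factor $2\kappa$ in $c$. Estimates that are overconfident on a vanishing fraction of nodes can lose an unbounded factor. Finally, for unbiased Gaussian errors of constant variance, we analyze the "ground truth uncertainty" of Greshler et al. (2024), which is the absolute error itself. It makes the regret polynomially small in $T$. After a uniform multiplicative perturbation of less than 100%, the regret is $\Theta(1/(\ln^3T\,\ln\ln T))$. No estimate of the variance attains either rate.

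## 1 Introduction

Online planners such as AlphaZero (Silver et al., 2018) search a tree of actions under the guidance of a learned value function. Greshler et al. (2024) asked whether the search improves when the network also reports its uncertainty. Their maze experiments gave a split answer. Planners that were told the absolute error of the network did far better than standard Monte Carlo tree search, even when that number was perturbed by 20%. Planners that used learned uncertainty did not. The regret bound in that paper depends on the size of the tree and the entropy of the prior, and does not say what a given uncertainty estimator is worth.

The usual measures of estimator quality do not say it either. Consider a network whose error has standard deviation $1$, except on a random fraction $\tau^2$ of the nodes, where it has standard deviation $\tau\ll1$. Flagging these rare nodes improves the log-likelihood by almost nothing. Yet we show that a planner without the flags needs a budget of at least $T^{\Omega(1/(\tau\sqrt{\ln(1/\tau)}))}$ to match the worst-case regret of a planner with the flags and budget $T$. The informed planner can choose among exponentially many paths, and it prefers those on which its estimates are reliable.

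A statement of this kind concerns the leading constant of the regret. When the regret is $c/\ln T$, reaching regret $\varepsilon$ takes about $e^{c/\varepsilon}$ queries, so halving $c$ replaces the budget by its square root.

Throughout, we work with worst-case deterministic trees, a long horizon, and noise that is i.i.d. across nodes. Our first contribution is the exact constant when the noise is Gaussian and its standard deviation is correctly reported and bounded away from zero and infinity (Theorem 1). The network may also have an arbitrary bias of size at most $B$. With $A$ actions and constant standard deviation $\sigma$, the minimax regret per step is

$$
\frac{2B\ln A+\frac{\sqrt2}{3}\,\sigma(\ln A)^{3/2}+o(1)}{\ln T}.
$$

A beam search attains this value, and the lower bound holds for every adaptive planner. Both arguments extend to other uncertainty estimators, although the two bounds then need not coincide.

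Our second contribution concerns the accuracy that a variance estimate needs. Overstating the standard deviation by at most a factor $\kappa$ costs at most a factor $2\kappa$ in the constant (Theorem 2). Rare but severe overconfidence can cost an unbounded factor (Theorem 3).

Finally, we analyze the absolute error as an uncertainty signal, for unbiased Gaussian noise of constant variance. It changes the rate itself, and so does its uniformly perturbed version (Theorem 4). In this model, even perfect variance estimation cannot close the gap between learned and ground truth uncertainty.

## 2 Planning with Uncertainty Estimates

### 2.1 Formulation and Main Result

We represent a deterministic decision process by a complete $A$-ary tree of depth $H$, with edge rewards in $[-R_{\max},R_{\max}]$. Here $A\ge2$ and $R_{\max}>0$ are fixed, and we write $h=\ln A$.

Let $V(v)$ be the largest total reward of a root-to-leaf branch through the node $v$. This is the reward collected so far plus the optimal value to go. Thus $V$ never increases along a path, and every internal node has a child of the same value. A *trail* is a descending path on which $V$ is constant.

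A planner may *query* the root or any child of a queried node. A query at $v$ returns the reward on the edge into $v$, an uncertainty report $S_v$, and a value estimate

$$
Y_v=V(v)+\beta_v+\xi_v .
$$

The biases satisfy $|\beta_v|\le B$ and are otherwise arbitrary. They are fixed together with the tree, before the noise is drawn. The pairs $(\xi_v,S_v)$ are i.i.d. copies of a pair $(\xi,S)$, where $\xi$ has finite moments of all orders. Repeating a query returns the same answer. A constant $S$ models a network that reports no uncertainty.

At each of the $H$ time steps, the planner makes at most $T$ queries and then commits to an action. It may randomize and keep memory, and it knows $B$ and the law of $(\xi,S)$. If it plays the branch $v_0,\dots,v_H$, its regret is the lost return $V(v_0)-V(v_H)$. The *minimax regret per step* is

$$
\mathcal R(T)=\limsup_{H\to\infty}\ \inf_{\text{planner}}\ \sup_{\text{rewards, biases}}\ \frac{\mathbb E[V(v_0)-V(v_H)]}{H}.
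$$

For a report $S$ with values in a compact subset of $(0,\infty)$, let $\Lambda(t)=\ln\mathbb E\,e^{t/(2S^2)}$ and define

$$
\mathcal E(x)=\sup_{\alpha\ge1}\frac{(\alpha-1)h-\Lambda\big(\alpha(\alpha-1)x^2\big)}{\alpha},
\qquad
C(S)=\int_0^\infty\mathcal E(x)\,dx. \tag{1}
$$

**Theorem 1.** *Suppose that $S$ takes values in a compact subset of $(0,\infty)$, and that $\xi\sim\mathcal N(0,S^2)$ given $S$. Then $0<C(S)<\infty$, and for every $B\ge0$,*

$$
\lim_{T\to\infty}\mathcal R(T)\ln T=2Bh+C(S).
$$

Bias and noise contribute additively, and the reports affect only the noise term.

The theorem also has a Bayesian reading. The upper bound holds for every tree, and hence under every prior on rewards and biases, however dependent. The lower bound is proved under an explicit prior. So the same formula gives the worst case, over priors, of the regret of the Bayes-optimal planner.

**Example 1.** If $S\equiv\sigma$, then $\mathcal E(x)=\big(\sqrt h-x/(\sqrt2\sigma)\big)_+^2$. Hence $C(S)=\sigma C_1$, where

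$$
C_1=\tfrac{\sqrt2}{3}\,h^{3/2}.
$$

In general, Jensen's inequality gives $C(S)\le C_1(\mathbb E S^{-2})^{-1/2}$. The network of the introduction shows that $C(S)$ can be much smaller than this bound.

The formula has the following meaning. Suppose a trail runs through a region whose values are lower by $x$. A beam of bounded width must discard paths at rate $h$ per step, and $\mathcal E(x)$ is the smallest rate at which it then loses such trails. If the surrounding values sink by $\delta$ per step, a trail survives with probability about

$$
\exp\Big(-\sum_j\mathcal E(j\delta)\Big)\approx e^{-C(S)/\delta}.
$$

The planner can follow about $T$ trails, so one of them survives when $\delta>C(S)/\ln T$. The next two subsections give the results that make this precise. All proofs are in Appendix A.

### 2.2 Beam Search with Overflow

Our planner advances in blocks of $b$ levels and applies a statistical test to each path.

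A *test of length $b$* is a measurable function $\phi\big((y_i,s_i)_{i\le b}\big)\in[0,1]$ that is nondecreasing in each $y_i$. Its *power at gap $x$* is $\mathbb E\,\phi\big((\xi_i+x,S_i)_{i\le b}\big)$, and its *size* is its power at gap $0$. A test is *admissible* if its size is at most $A^{-b}/4$. Let $e^{-g_b(x)}$ be the supremum of the power at gap $x$ over admissible tests, and let $\phi_x$ be an admissible test that nearly attains it.

> **Algorithm 1: one epoch of beam search with overflow**
>
> **Require:** current node $o$, block length $b$, number of blocks $m$, width $N$, drop $\Delta$, slack $G$.
>
> 1. Set the beam to $\{o\}$. Set $a:=Y_o-B-G$ and $\theta_k:=Y_o-3B-2G-k\Delta$.
> 2. For $k=1,\dots,m$:
>    - Query all nodes within $b$ levels below the beam, and set $x:=a-\theta_k-2B$.
>    - For each path $v_1,\dots,v_b$ that starts at a child of a beam node, accept $v_b$ with probability $\phi_x\big((Y_{v_i}-\theta_k-B,\,S_{v_i})_{i\le b}\big)$.
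>    - If at most $N$ nodes are accepted, they form the new beam.
>    - Otherwise (*overflow*), set $a:=\theta_k$ and replace each beam node by a uniformly random descendant $b$ levels below it.
> 3. Walk $mb$ steps from $o$, always moving to the child with the largest $Y$.
> 4. Among the beam and the end of this walk, choose the node with the largest $Y$, and play the path to it.

The levels $\theta_k$ form a descending target, and the level $a$ records a value that some trail in the beam should have. Nodes below the target are very unlikely to cause an overflow. An overflow therefore shows that many distinct beam nodes are above the target. Each of them starts a trail, and one of these trails is likely to pass every later test. The analysis only has to consider the last overflow.

**Proposition 1.** *Fix $\epsilon\in(0,1/5)$. For every law of $(\xi,S)$, all large $T$, and all $b\ge1$ with $A^b\le T^\epsilon$, repeating Algorithm 1 with suitable parameters gives*

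$$
\mathcal R(T)\le\frac{2B\ln(4A^b)+\int_0^\infty g_b(x)\,dx}{(1-5\epsilon)\,b\ln T}+O(T^{-\epsilon/2}), \tag{2}
$$

*uniformly in $b$. Consequently, with $\bar{\mathcal E}(x)=\limsup_{b\to\infty}g_b(x)/b$,*

$$
\limsup_{T\to\infty}\mathcal R(T)\ln T\le2Bh+\int_0^\infty\bar{\mathcal E}(x)\,dx. \tag{3}
$$

### 2.3 A Lower Bound for All Planners

Call $(\xi,S)$ *regular* if $\xi$ has a strictly positive conditional density $f(\cdot\mid S)$ and

$$
M_\alpha(x):=\sup_{0\le y\le x}\mathbb E\left[\left(\frac{f(\xi-y\mid S)}{f(\xi\mid S)}\right)^{\alpha}\right]<\infty
\qquad\text{for all }\alpha\in\mathbb R,\ x\ge0 .
$$

The report may take values in any measurable space.

**Proposition 2.** *Let $(\xi,S)$ be regular and let $X>0$. Let $\alpha:(0,X]\to(1,\infty)$ be nonincreasing, let $F:(0,X]\to[0,\infty)$ be continuous, and suppose that*

$$
M_{\alpha(x)}(x)\le A^{\alpha(x)-1}e^{-\alpha(x)F(x)}\qquad\text{for all }x\in(0,X]. \tag{4}
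$$

*Then $\liminf_{T\to\infty}\mathcal R(T)\ln T\ge2Bh+\int_0^XF(x)\,dx$. This holds even if the planner may spend its total of $HT$ queries at any time.*

The proof cannot simply hide one good path in pure noise of decreasing mean, because the Bellman equation forces every node to have a trail of its own. We give each node an independent random trail, and bound the probability of following it by a small multiple of the expected number of queries spent below that node.

## 3 Related Work

Choosing what to compute during search is the subject of metareasoning (Russell & Wefald, 1991; Hay et al., 2012). Tesauro et al. (2010) propagate value distributions through a search tree. Greshler et al. (2024) combine this idea with neural uncertainty estimates. Our question, the Gaussian reports, the ground truth signal and its perturbation all come from that paper. Its regret is summed over search iterations, whereas ours is the return lost by the actions played. Song et al. (2026) find empirically that uncertainty estimates help tree search for language model reasoning.

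Lookahead is a classical remedy for value errors (Bertsekas & Tsitsiklis, 1996). With errors bounded by $B$, lookahead of depth $d$ loses at most $2B/d$ per step (see Efroni et al., 2020). Taking $d\approx\log_AT$ gives our bias term. For Gaussian noise, the same argument with a union bound over the leaves gives only $O(1/\sqrt{\ln T})$.

Wu et al. (2019) bound the number of network calls needed to find an optimal action, under particular models of the rewards and the network noise. Rohatgi et al. (2025) use backtracking to sample with an imperfect value function. We know of no earlier work that determines the leading minimax constant for noisy values, or its dependence on an uncertainty estimator.

Mathematically, the closest work is that of Arias-Castro et al. (2008). They show that a single path of elevated mean in a binary tree of standard Gaussians is reliably detectable exactly when the elevation is at least $\sqrt{2\ln2}$. This is the point where the function $\mathcal E$ of Example 1 reaches zero. Our constant depends on the cost of following a path at every smaller gap.

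The function $\mathcal E$ is the strong converse exponent of hypothesis testing (Han & Kobayashi, 1989; Csiszár, 1995). Rényi quantities also govern the cost of sequential decoding (Arıkan, 1996). Search and selection on trees with i.i.d. rewards are studied by Karp & Pearl (1983) and Bérard & Gouéré (2010), while our rewards are adversarial. One moment estimate in our lower bound uses the standard spine argument for branching random walks (Lyons, 1997; Hardy & Harris, 2009).

## 4 Comparing Uncertainty Estimators

### 4.1 Variance Estimates

We first show that a conservative estimate is enough, and that the upper bound survives non-Gaussian errors.

**Theorem 2.**

*(a) Suppose that $S$ takes values in a compact subset of $(0,\infty)$, and that $\mathbb E[e^{t\xi}\mid S]\le e^{t^2S^2/2}$ for all real $t$. Then $\limsup\mathcal R(T)\ln T\le2Bh+2C(S)$.*

*(b) Suppose that $\xi=\sigma\zeta$, where $\sigma$ is random with values in a compact subset of $(0,\infty)$, and $\zeta\sim\mathcal N(0,1)$ is independent of $(\sigma,S)$. Then $\liminf\mathcal R(T)\ln T\ge2Bh+C(\sigma)$. If also $\sigma\le S\le\kappa\sigma$, then $\limsup\mathcal R(T)\ln T\le2Bh+2\kappa\,C(\sigma)$.*

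By a *variance estimate* we mean any report with the independence property in (b). It may reveal anything about the scale of the error, but nothing about the standardized error $\zeta$.

We now return to the network of the introduction.

**Theorem 3.** *Let $B=0$ and $\xi=\sigma\zeta$, with $\zeta\sim\mathcal N(0,1)$ independent of $\sigma$. Let $\sigma=\tau$ with probability $\tau^2$, and $\sigma=1$ otherwise. Fix $k\ge1$. For all sufficiently small $\tau>0$:*

*(a) With the exact report $S=\sigma$, we have $\lim\mathcal R(T)\ln T\le\pi h\,\tau\sqrt{\ln(1/\tau)}$.*

*(b) With the constant report $S\equiv1$, we have $\liminf\mathcal R(T)\ln T\ge C_1-2\tau\sqrt{2h}$.*

*(c) If the report is exact, except that a node with $\sigma=1$ independently reports $\tau$ with probability $\tau^k$, then $\liminf\mathcal R(T)\ln T\ge C_1/(k+1)$.*

By (a) and (b), exact variances can be worth an arbitrarily large power of the budget. By (c), an estimator that is wrong on at most a fraction $\tau^k$ of the nodes can lose an unbounded factor in the constant.

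For $k>2$, the Gaussian training loss $\mathbb E[\ln S+\xi^2/(2S^2)]$ tends to $1/2$ for all three estimators as $\tau\to0$. A small excess training loss therefore does not certify that an estimator is good for planning.

### 4.2 Ground Truth Uncertainty

Greshler et al. (2024) use the absolute error as a stand-in for perfect uncertainty estimation. They test robustness by multiplying it by a uniform random factor.

**Theorem 4.** *Let $B=0$ and $\xi\sim\mathcal N(0,\sigma^2)$ for a constant $\sigma>0$. Let $S=|\xi|(1+U)$, where $U$ is independent of $\xi$ and uniform on $[-\rho,\rho]$.*

*(a) If $\rho=0$, then $\mathcal R(T)=O(T^{-c})$ for some $c=c(A)>0$.*

*(b) For every fixed $\rho\in(0,1)$, we have $\mathcal R(T)=\Theta\big(1/(\ln^3T\,\ln\ln T)\big)$.*

For this one network, the budget needed to reach regret $\varepsilon$ per step is as follows.

| Report | Budget |
|---|---|
| Any variance estimate, including the exact one | $\exp\big((\sigma C_1+o(1))/\varepsilon\big)$ |
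| Absolute error, perturbed with $0<\rho<1$ | $\exp\big(\Theta\big((\varepsilon\ln(1/\varepsilon))^{-1/3}\big)\big)$ |
| Absolute error | at most $\mathrm{poly}(1/\varepsilon)$ |

The reason is that $Y_v-S_v/(1-\rho)$ is a certain lower bound on $V(v)$, and is sometimes nearly tight. A single node can then prove that a path is good. A Gaussian variance never supplies such a proof.

## 5 Discussion

In our model, the variance estimates of Theorem 2(b) change the exponent of the search budget, and Theorem 1 computes that exponent for exact reports. A few reliably confident predictions can account for most of the gain. This suggests evaluating an estimator by the errors on its most confident predictions, and not only by its average likelihood.

Theorem 4 offers an explanation for the maze results of Greshler et al. (2024): their ground truth signal contains information that no variance estimate has. We do not claim that their networks satisfy our assumptions, and we have not analyzed their particular planners.

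The results have three main limitations. They are worst-case and asymptotic, and convergence in $T$ may be slow. Dependence between errors is covered only through the bounded bias. The constant is exact only for correctly reported Gaussian errors. The exact constant for other estimators, and the optimal rate in Theorem 4(a), remain open.

## A Proofs

We use two standard facts.

- **Chernoff's bound.** A sum of independent $[0,1]$-valued variables with total mean at most $\mu$ is at least $2\mu$ with probability at most $e^{-\mu/3}$.
- **Cramér's theorem** (Dembo & Zeitouni, 1998, Section 2.2.1). Let $X_i$ be i.i.d. with everywhere finite cumulant generating function $\psi$, and let $\psi^*(q)=\sup_{t\ge0}(tq-\psi(t))$. Then $-\frac1b\ln\mathbb P(\sum_{i\le b}X_i\ge bq)$ is at least $\psi^*(q)$, and converges to it as $b\to\infty$.

### A.1 Proof of Proposition 1

Tests are monotone, so $g_b$ is nonincreasing on $\mathbb R$. The constant test gives $g_b\le\ln(4A^b)$.

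Choose $x_0>0$ with $\mathbb P(|\xi|\ge x_0/2)\le1/(4A)$. For $x\ge x_0$, the test that accepts when all $y_i>x/2$ is admissible. Its power at gap $x$ is at least $(1-\mathbb P(|\xi|\ge x/2))^b$. Hence

$$
g_b(x)\le2b\,\mathbb P(|\xi|\ge x/2)\qquad(x\ge x_0). \tag{5}
$$

**Parameters.** Let $J=2B\ln(4A^b)+\int_0^\infty g_b$, and set

$$
m=\Big\lfloor\frac{T^\epsilon}{b}\Big\rfloor,\quad
\ell=mb,\quad
N=\Big\lfloor\frac{T}{4\ell A^b}\Big\rfloor,\quad
G=T^{\epsilon/2},\quad
\Delta=\frac{J+1/T}{(1-5\epsilon)\ln T}.
$$

Choose $\phi_x$ with power at least $\exp(-g_b(x)-e^{-T})$ at gap $x$. For large $T$ we have $T^\epsilon/2\le\ell\le T^\epsilon$ and

$$
n_0:=\frac{N}{2A^b}\ge\frac{T^{1-3\epsilon}}{16}.
$$

An epoch uses at most $2mNA^b+A\ell+1\le T$ queries, so it can be planned in its first time step.

Call a quantity *negligible* if it is $O(T^{-p})$ for every $p$. Let $\Xi$ be the largest $|\xi_v|$ among the nodes queried in this epoch or the previous one. These nodes include $o$. Each new query draws fresh noise, so $\mathbb E\,\Xi^p\le2T\,\mathbb E|\xi|^p$ for all $p\ge1$. Thus $\mathbb E\,\Xi^2=O(T^\epsilon)$, and $\mathbb P(\Xi>G)$ is negligible.

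Fix a trail from every node down to depth $H$. Draw the randomness for all acceptances and random descendants in advance, independently for each node. At the start of block $k$, the noise and randomness to be used below the beam are independent of the past. Call a beam node *high* at that time if its value exceeds $\theta_k$.

**Step 1: an overflow implies many high nodes.** Below a node that is not high, $Y_v-\theta_k-B\le\xi_v$. Such a node has at most $A^b$ accepted descendants, and at most $1/4$ in expectation. These counts are independent for distinct beam nodes, of which there are at most $N$. By Chernoff's bound, their sum is below $N/2$ except with probability $e^{-n_0/6}$.

Fewer than $n_0$ high nodes contribute fewer than $N/2$ acceptances. So, up to a negligible probability, every overflow occurs in a block that starts with at least $n_0$ high nodes.

**Step 2: many high nodes yield a surviving trail.** Suppose block $k$ starts with at least $n_0$ high nodes. Say that the trail of a high node *survives* if both of the following hold:

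- it contains that node's random descendant in block $k$;
- in every later block $k+j$, it would be accepted by the test $\phi_{j\Delta-2B}$.

This event is defined whether or not an overflow occurs. In block $k+j$ the trail satisfies $Y_v-\theta_{k+j}-B\ge\xi_v+j\Delta-2B$. Since $g_b$ is nonincreasing, the survival probability is at least

$$
A^{-b}\exp\Big(-\sum_{j\ge1}g_b(j\Delta-2B)-me^{-T}\Big)
\ \ge\ A^{-b}e^{-J/\Delta-1}\ \ge\ T^{-1+4\epsilon}/e .
$$

The trails lie in disjoint subtrees, so they survive independently. None survives with probability at most $\exp(-T^\epsilon/(16e))$. The sum of this bound over $k$ is negligible.

**Step 3: the initial trail.** If $|\xi_o|\le G$, then $V(o)$ is at least the initial value of $a$. In block $k$, the trail of $o$ then satisfies $Y_v-\theta_k-B\ge\xi_v+G+k\Delta$. It would pass $\phi_{G+k\Delta}$ in every block $k$, except with probability at most $m(g_b(G)+e^{-T})$. This is negligible by (5).

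**Step 4: the loss.** Exclude the negligible events above.

If there is no overflow, the algorithm uses exactly the tests of Step 3, and the trail of $o$ reaches the final beam. Otherwise, let $k$ be the last overflow. By Step 1, that block starts with at least $n_0$ high nodes. From then on the algorithm uses exactly the choices and tests of Step 2, so a surviving trail reaches the final beam.

In both cases, the final beam contains a node of value at least

$$
\theta_m\ge V(o)-4B-3G-m\Delta .
$$

On every event, each step of the greedy walk loses at most $2B+2\Xi$, and so does the final selection. The expected decrease of $V$ in an epoch is therefore at most

$$
m\Delta+6B+3G+2\,\mathbb E\,\Xi+2\ell\,\mathbb E\big[(B+\Xi)\mathbf 1_{\text{excluded}}\big]=m\Delta+O(T^{\epsilon/2}),
$$

where we used the Cauchy–Schwarz inequality for the last term.

The decreases telescope over epochs. A final incomplete epoch is played greedily, at an expected loss bounded independently of $H$. Dividing by $\ell=mb$ gives (2).

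For (3), fix $b$, let $T\to\infty$, and then let $\epsilon\to0$. By (5) and the bound $g_b/b\le\ln(4A)$, the functions $g_b/b$ have a common integrable majorant on $(0,\infty)$. Now let $b\to\infty$ and apply the reverse Fatou lemma. ∎

### A.2 The Hard Prior

Fix $\delta\in(0,R_{\max}]$ and integers $1\le n<\ell$. For $0\le i\le\lfloor H/\ell\rfloor-2$, each node at depth $i\ell$ is the root of a *cell*, the subtree of depth $\ell$ below it. Within a cell, let $d(v)\in\{0,\dots,\ell\}$ be the relative depth.

For each cell and each node $u$ in it, draw an independent, uniformly random path $\gamma_u$ from $u$ to the bottom of the cell. Define

$$
D(v)=\delta\,\min\{d(u):v\in\gamma_u\},
$$

where the minimum is over the nodes of that cell. The function $D$ vanishes at the root of the cell and never decreases along a path. Every node above the bottom has a child with the same $D$, namely the next node of a minimizing path.

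For each bottom node $w$, give reward $-D(w)/\ell\in[-\delta,0]$ to every edge in the $\ell$ levels below $w$. All other rewards are zero. In a cell with root $o$ we then have $V(v)=V(o)-D(v)$.

For $d(v)\ge1$, let $y(v)=\delta d(v)-D(v)\ge0$, and set $\beta_v=B-\min\{y(v),2B\}$. All other biases are zero. Then

$$
Y_v=V(o)-\delta d(v)+B+\big(y(v)-2B\big)_++\xi_v . \tag{6}
$$

We let the planner query each node that it plays free of charge, and we assume that it repeats no query. It then makes at most $3HT$ queries in total.

A node $u$ with $d(u)\le\ell-n$ is a *start*. Let $\mathcal H_u$ be the event, called a *hit*, that the planner queries the node of $\gamma_u$ lying $n$ levels below $u$. Let $N_u$ be the number of queries at $u$ and at its descendants within $n$ levels.

**Lemma 1.** *If $\mathbb P(\mathcal H_u)\le\chi\,\mathbb EN_u$ for every start $u$, then the expected regret per step is at least*

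$$
\delta\Big(1-\frac n\ell\Big)\Big(1-\frac{2\ell}H-3\ell(n+1)\chi T\Big).
$$

*Proof.* Each query counts toward at most $n+1$ of the $N_u$. The expected number of hits is therefore at most $3(n+1)\chi HT$.

The played branch crosses at least $H/\ell-2$ cells. If it leaves a cell at a node $w$ with $D(w)\le\delta(\ell-n)$, then $w\in\gamma_u$ for a start $u$ of that cell, and $\mathcal H_u$ occurs. Every other crossed cell costs at least $\delta(\ell-n)$. ∎

**Removing one path.** Fix a start $u$. Condition on the planner's randomness and on all paths other than $\gamma_u$. Our bounds will be uniform in this conditioning. For a descendant $v$ of $u$, write $|v|$ for its distance from $u$, and call this its *level*.

Let $\mathbb P_0$ be the law of the search when the responses are generated by the same formulas, with $\gamma_u$ replaced by the single node $u$. In (6), $V(o)$ is read as minus the sum of $D$ at the exits of the preceding cells. The two experiments differ only in the following ways.

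- **(i)** If $v\in\gamma_u$ has level $j\in\{1,\dots,n\}$, then $Y_v$ is shifted upward by a deterministic amount $y_v\in[0,x_j]$, where $x_j=(\delta j-2B)_+$.
- **(ii)** All other changes occur at strict descendants of the level-$n$ node of $\gamma_u$, and so cannot be observed before a hit.

In particular, the event that $u$ is queried does not depend on $\gamma_u$ or on the noise below $u$. It has the same probability in both experiments, and this probability is at most $\mathbb EN_u$.

### A.3 Proof of Proposition 2

Since $M_\alpha\ge1$, condition (4) gives $F\le h$. Let $\Gamma=2Bh+\int_0^XF$, which we may assume is positive. Fix $\eta\in(0,\Gamma/3)$ and set

$$
\delta=\frac{\Gamma-3\eta}{\ln T},\qquad
n=\Big\lfloor\frac{2B+X}{\delta}\Big\rfloor,\qquad
\ell=n^2,\qquad
z=e^{-\eta/\delta}.
$$

We will verify the hypothesis of Lemma 1 for large $T$, with $\chi=e^{-(\Gamma-2\eta)/\delta}=z/T$. Since $n^3z\to0$, this gives $\mathcal R(T)\ge(1-o(1))\delta$. Letting $\eta\to0$ then proves the proposition.

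**Step 1: change of measure.** For $1\le|v|<n$, let $L_v=f(\xi_v-y_v\mid S_v)/f(\xi_v\mid S_v)$. For $|v|=n$, let $L_v=1$. Under $\mathbb P_0$ these variables are independent, have mean one, and satisfy $\mathbb E_0L_v^p\le M_p(x_{|v|})$ for all real $p$. Write $<$ for the ancestor order, and put

$$
W_v=A^{-|v|}\prod_{u<v'\le v}L_{v'},\qquad Z=\sum_{|w|=n}W_w .
$$

Let $\mathcal Q_t$ be the set of the first $t$ queried nodes, and $\mathcal F_t$ the corresponding history. Define

$$
K_t=\sum_{|w|=n,\ w\in\mathcal Q_t}W_w,
\qquad
Z^\circ_t=\sum_{|w|=n,\ w\notin\mathcal Q_t}A^{-n}\prod_{v\in\mathcal Q_t,\ u<v<w}L_v .
$$

Then $K_t+Z_t^\circ=\mathbb E_0[Z\mid\mathcal F_t]$.

Average over the level-$n$ node of $\gamma_u$ and use (i) and (ii). For every set $E$ of histories of length $t$, this gives

$$
\mathbb P(E,\ \text{no hit by time }t)=\mathbb E_0[Z_t^\circ\mathbf 1_E],
\qquad
\mathbb P(E,\ \text{hit at time }t+1)=\mathbb E_0[(K_{t+1}-K_t)\mathbf 1_E]. \tag{7}
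$$

Let $t_*$ be the first time at which $Z_t^\circ<z$. If there is none, set $t_*=\infty$ and interpret the subscript $t_*$ as the end of the search. Let $\nu$ be the $\mathbb P_0$-expected number of queries at levels $0,\dots,n$ up to time $t_*$. Since $Z^\circ_{t-1}\ge z$ for $t\le t_*$, the first identity in (7) gives

$$
\mathbb EN_u\ge z\nu. \tag{8}
$$

The two identities together give

$$
\mathbb P(\mathcal H_u)\le\mathbb E_0K_{t_*}+\mathbb E_0\big[Z^\circ_{t_*}\mathbf 1_{t_*<\infty}\big].
$$

On $\{t_*<\infty\}$, either $Z^\circ_{t_*}\le K_{t_*}$ or $\mathbb E_0[Z\mid\mathcal F_{t_*}]<2z$. In the second case, Markov's inequality gives $\mathbb P_0(Z<4z\mid\mathcal F_{t_*})\ge1/2$. Moreover, $t_*<\infty$ implies that $u$ is queried, and the latter event is independent of $Z$. Since $Z^\circ_{t_*}<1$ on $\{t_*<\infty\}$, we obtain

$$
\mathbb P(\mathcal H_u)\le2\,\mathbb E_0K_{t_*}+2\,\mathbb P_0(Z<4z)\,\mathbb EN_u. \tag{9}
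$$

**Step 2: the weight of the queried nodes.** We may assume $\nu>0$. For $p\ge1$, define

$$
\|W\|_{j,p}=\Big(\frac1\nu\,\mathbb E_0\sum_{v\in\mathcal Q_{t_*},\ |v|=j}W_v^p\Big)^{1/p}.
$$

This is an $L^p$ norm for a measure of total mass at most one, so it is nondecreasing in $p$.

Whether $v\in\mathcal Q_{t_*}$ is decided before $L_v$ is observed, and it requires the parent of $v$ to lie in $\mathcal Q_{t_*}$. Summing over the $A$ children of each parent gives

$$
\|W\|_{j,p}^p\le A^{1-p}M_p(x_j)\,\|W\|_{j-1,p}^p .
$$

Let $j_0=\lfloor2B/\delta\rfloor$. For $j\le j_0$ we have $x_j=0$, so $\|W\|_{j_0,p}\le A^{-j_0}$ for all $p$. For $j>j_0$, put $p_j=\alpha(x_j)$. By (4),

$$
\|W\|_{j,p_j}\le e^{-F(x_j)}\,\|W\|_{j-1,p_j}.
$$

The $p_j$ are nonincreasing, so these inequalities chain. Convergence of Riemann sums then gives

$$
\mathbb E_0K_{t_*}=\nu\|W\|_{n,1}\le\nu\exp\Big(-j_0h-\sum_{j=j_0+1}^nF(x_j)\Big)=\nu\,e^{-(\Gamma+o(1))/\delta}. \tag{10}
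$$

**Step 3: the lower tail of $Z$.** Let $\omega=\min\{1,\alpha(X)-1\}>0$. By (4), $M_{\alpha(X)}(X)\le A^{\alpha(X)-1}$. Jensen's inequality under the measure $L_v\,d\mathbb P_0$ gives $\mathbb E_0L_v^{1+\omega}\le A^\omega$ for every $v$.

Let $k=\lfloor\sqrt n\rfloor$ and write $Z=\sum_{|v|=k}W_vZ_v$, where

$$
Z_v=\sum_{w\ge v,\ |w|=n}W_w/W_v .
$$

The $Z_v$ are independent and have mean one.

Fix $v$ at level $k$. For a path $v=w_k<\dots<w_n=w$, let $\mathbb E^w$ denote expectation under the measure with density $\prod_{j>k}L_{w_j}$. Then $\mathbb E_0Z_v^{1+\omega}$ is the average of $\mathbb E^wZ_v^\omega$ over $w$. Given the variables on this path, the mean of $Z_v$ is at most $\sum_{j=k}^nW_{w_j}/W_v$. The map $s\mapsto s^\omega$ is concave and subadditive, so

$$
\mathbb E^wZ_v^\omega\le\sum_{j=k}^n\ \prod_{i=k+1}^jA^{-\omega}\,\mathbb E_0L_{w_i}^{1+\omega}\le n .
$$

By Hölder's inequality,

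$$
\tfrac12\le\mathbb E_0[Z_v\mathbf 1_{Z_v\ge1/2}]\le n^{1/(1+\omega)}\,\mathbb P_0(Z_v\ge\tfrac12)^{\omega/(1+\omega)},
$$

and hence $\mathbb P_0(Z_v\ge1/2)\ge(4n)^{-1/\omega}$.

If $Z<4z$, then either every $Z_v$ is below $1/2$, or some $W_v$ at level $k$ is below $8z$. Markov's inequality for $W_v^{-p}$ gives, for every $p>0$,

$$
\mathbb P_0(Z<4z)\le\exp\big(-A^k(4n)^{-1/\omega}\big)+(8z)^p\big(A^{1+p}M_{-p}(X)\big)^k .
$$

The first term decays faster than any exponential in $n$. The second is $\exp(-p\eta/\delta+O(\sqrt n))$. Taking $p>\Gamma/\eta$ shows that $\mathbb P_0(Z<4z)\le e^{-\Gamma/\delta}$ for large $T$.

Combining this bound with (8), (9) and (10) gives $\mathbb P(\mathcal H_u)\le e^{-(\Gamma-2\eta)/\delta}\,\mathbb EN_u$ for large $T$, as required. ∎

### A.4 Proof of Theorem 1

Fix $x>0$. The log-likelihood ratio of a shift by $x$ is $\lambda_x(y,s)=(xy-x^2/2)/s^2$, which is increasing in $y$. The cumulant generating function of $\lambda_x(\xi,S)$ is

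$$
\psi(\alpha)=\Lambda\big(\alpha(\alpha-1)x^2\big).
$$

Therefore $(\xi,S)$ is regular, and $M_\alpha(x)=e^{\psi(\alpha)}$ for $\alpha\ge1$.

**The optimal order.** The derivative in $\alpha$ of the objective in (1) is $(h-I(\alpha,x))/\alpha^2$. Here, with $t=\alpha(\alpha-1)x^2$,

$$
I(\alpha,x)=\alpha\psi'(\alpha)-\psi(\alpha)=\big(t\Lambda'(t)-\Lambda(t)\big)+\alpha^2x^2\Lambda'(t).
$$

The function $\Lambda$ is convex with $\Lambda'>0$. So on $\{\alpha\ge1,\ x>0\}$, the function $I$ is continuous, strictly increasing in each argument, and unbounded in $\alpha$. The supremum in (1) is thus attained at

$$
\alpha(x)=\min\{\alpha\ge1:I(\alpha,x)\ge h\},
$$

which is continuous and nonincreasing in $x$.

We have $\alpha(x)>1$ exactly when $x<x_*:=\sqrt{h/\Lambda'(0)}$. Hence $\mathcal E$ is continuous, takes values in $(0,h]$ on $(0,x_*)$, and vanishes from $x_*$ on. In particular $0<C(S)<\infty$.

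**Lower bound.** Apply Proposition 2 with this $\alpha(\cdot)$, with $F=\mathcal E$, and with any $X<x_*$. Then let $X\uparrow x_*$.

**Upper bound.** Fix $\alpha>\alpha(x)$, and accept when $\sum_i\lambda_x(y_i,s_i)\ge b\psi'(\alpha)$. This test has size at most $e^{-bI(\alpha,x)}$. Since $I(\alpha,x)>h$, it is admissible for large $b$.

The cumulant generating function of $\lambda_x(\xi+x,S)$ is $\psi(1+\cdot)$. By Cramér's theorem,

$$
\bar{\mathcal E}(x)\le(\alpha-1)\psi'(\alpha)-\psi(\alpha).
$$

Let $\alpha\downarrow\alpha(x)$. If $\alpha(x)=1$, the limit is $0=\mathcal E(x)$. Otherwise $\psi'=(h+\psi)/\alpha$ at $\alpha(x)$, and the limit is again $\mathcal E(x)$. Now apply (3). ∎

### A.5 Proof of Theorem 2

**(a)** For $r\in(0,h)$, define

$$
w(r)^2=\sup_{t>0}\frac{t}{r+\Lambda(t)} .
$$

The function $w$ is nonincreasing, and it is bounded because $\Lambda(t)\ge t\Lambda'(0)$. We prove the two inequalities

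$$
\int_0^\infty\bar{\mathcal E}(x)\,dx\le\int_0^h\sqrt{h-r}\;w(r)\,dr,
\qquad
C(S)\ge\int_0^h(\sqrt h-\sqrt r)\,w(r)\,dr. \tag{11}
$$

*First inequality.* Let $x>\sqrt{h-r}\,w(r)$. Choose $0<q<w(r)^{-2}$ and $0<x'<x$ with $qx'^2>h-r$.

The convex function $\Lambda^*(q)=\sup_{t\ge0}(tq-\Lambda(t))$ vanishes at $0$ and is at most $r$ at $w(r)^{-2}$. Hence $\Lambda^*(q)<r$. By Cramér's theorem, for large $b$,

$$
p_b:=\mathbb P\Big(\sum_{i\le b}\frac1{2S_i^2}\ge bq\Big)\ge e^{-br}.
$$

Consider the test that accepts with probability $e^{-br}/p_b$ when both of the following hold, and rejects otherwise:

$$
\sum_i\frac1{2s_i^2}\ge bq,
\qquad
\frac{\sum_iy_i/s_i^2}{\sum_i1/s_i^2}\ge x'.
$$

Given the reports, the weighted mean of the errors is sub-Gaussian with variance proxy $1/\sum_iS_i^{-2}$. So the size is at most $e^{-b(r+qx'^2)}$, and the test is admissible for large $b$. Its power at gap $x$ is at least $e^{-br}(1-e^{-bq(x-x')^2})$.

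Thus $\bar{\mathcal E}(x)\le r$. Since also $\bar{\mathcal E}\le h$, integrating the length of $\{x>0:\bar{\mathcal E}(x)>r\}$ over $r$ gives the first inequality.

*Second inequality.* Given $t>0$, take $\alpha=(h+\Lambda(t))/(h-r)$ in (1). This shows that $\mathcal E(x)>r$ whenever

$$
x^2<\frac{t}{\alpha(\alpha-1)}=(h-r)^2\,\Psi(t),
\qquad
\Psi(t):=\frac{t}{(h+\Lambda(t))(r+\Lambda(t))}.
$$

We claim that $(\sqrt h+\sqrt r)^2\sup\Psi\ge t/(r+\Lambda(t))$ for every $t>0$.

- If $\Lambda(t)\le\sqrt{hr}$, this follows from $h+\Lambda(t)\le(\sqrt h+\sqrt r)^2$.
- Otherwise, choose $t'<t$ with $\Lambda(t')=\sqrt{hr}$. Then $(\sqrt h+\sqrt r)^2\Psi(t')=t'/\Lambda(t')$, which is at least $t/\Lambda(t)$ by convexity.

So $\{x>0:\mathcal E(x)>r\}$ has length at least $(\sqrt h-\sqrt r)\,w(r)$. This proves (11).

Finally, the function $2(\sqrt h-\sqrt r)-\sqrt{h-r}$ has integral zero over $(0,h)$. It is positive for $r<9h/25$ and negative for $9h/25<r<h$. Its integral against the nonincreasing function $w$ is therefore nonnegative. By (11), $\int\bar{\mathcal E}\le2C(S)$, and (3) gives the claim.

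**(b)** Revealing $(\sigma,S)$ in place of $S$ can only help the planner. The enlarged report has the same functions $M_\alpha$ as the exact report $\sigma$, so the lower bound in A.4 applies.

If $\sigma\le S\le\kappa\sigma$, then (a) applies. Also $\Lambda_S(t)\ge\Lambda_\sigma(t/\kappa^2)$ for $t\ge0$. Hence $\mathcal E_S(x)\le\mathcal E_\sigma(x/\kappa)$ and $C(S)\le\kappa C(\sigma)$. ∎

### A.6 Proof of Theorem 3

Let $\varphi_s$ be the $\mathcal N(0,s^2)$ density, and write $\varphi=\varphi_1$. We use $\varphi_\tau\le\varphi/\tau$ and

$$
\int\varphi(z-y)^\alpha\varphi(z)^{1-\alpha}\,dz=e^{\alpha(\alpha-1)y^2/2}.
$$

In (b) and (c), every conditional density is within constant factors of $\varphi$, so $(\xi,S)$ is regular.

**(a)** Let $l=2\ln(1/\tau)$, and take $\tau$ small enough that $l\ge h$. We have $\Lambda(t)\ge t/(2\tau^2)-l$. For $r<h$, it follows that

$$
\frac{t}{r+\Lambda(t)}\le2\tau^2\,\frac{l+\Lambda(t)}{r+\Lambda(t)}\le\frac{2\tau^2l}{r}.
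$$

The limit exists by Theorem 1. By (3) and (11), it is at most

$$
\tau\sqrt{2l}\int_0^h\sqrt{\frac{h-r}{r}}\,dr=\pi h\,\tau\sqrt{\ln(1/\tau)}.
$$

**(b)** The density $f=(1-\tau^2)\varphi+\tau^2\varphi_\tau$ lies between $(1-\tau^2)\varphi$ and $(1+\tau)\varphi$. For $\alpha\ge1$ and $\tau\le1/2$, this gives

$$
M_\alpha(x)\le(1-\tau)^{-\alpha}e^{\alpha(\alpha-1)x^2/2}\le e^{2\tau\alpha+\alpha(\alpha-1)x^2/2}.
$$

Let $x_*=\sqrt{2h}$. Condition (4) holds with

$$
\alpha(x)=x_*/x,\qquad F(x)=\tfrac12(x_*-x)^2-2\tau,\qquad X=x_*-2\sqrt\tau .
$$

Moreover $\int_0^XF\ge x_*^3/6-2\tau x_*=C_1-2\tau\sqrt{2h}$.

**(c)** Given $S=1$, the error has density $\varphi$. On the event $S=\tau$, it has the subprobability density

$$
q=\tau^2\varphi_\tau+(1-\tau^2)\tau^k\varphi,
\qquad\text{with}\quad
\tfrac12\tau^k\varphi\le q\le2\tau\varphi .
$$

For the constant order $\alpha=1+1/k$, we obtain

$$
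M_\alpha(x)\le e^{\alpha(\alpha-1)x^2/2}\Big(1+(2\tau)^\alpha(2\tau^{-k})^{\alpha-1}\Big)\le e^{\alpha(\alpha-1)x^2/2}\big(1+8\tau^{1/k}\big).
$$

So (4) holds with

$$
F(x)=\frac h{k+1}-\frac{x^2}{2k}-8\tau^{1/k},
$$

where $X$ is the positive root of $F$. As $\tau\to0$, the integral $\int_0^XF$ tends to $2\sqrt{k/(k+1)}\;C_1/(k+1)$, which exceeds $C_1/(k+1)$. ∎

### A.7 Proof of Theorem 4

Constants in this section may depend on $A$, $\sigma$ and $\rho$.

**Upper bounds.** Use the test that accepts when $y_i>s_i/(1-\rho)$ for some $i$. Its size is zero, because $\xi\le S/(1-\rho)$. Its power at gap $x$ is at least $1-e^{-bp(x)}$, where

$$
p(x)=\mathbb P\Big(\xi\ge0,\ \ \xi\,\frac{U+\rho}{1-\rho}<x\Big).
$$

By (5), $\int_b^\infty g_b=O(e^{-b})$. We apply (2) with $\epsilon=1/10$ and $b=\lfloor\epsilon\ln T/h\rfloor$.

If $\rho=0$, then $p(x)=1/2$ for all $x>0$. Hence $\int_0^\infty g_b=O(be^{-b/2})$, and (2) proves (a).

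If $\rho>0$, let $a=2\rho\sigma/(1-\rho)$. The variable $(U+\rho)/(2\rho)$ is uniform on $[0,1]$, and the standard Gaussian density exceeds $1/5$ on that interval. A product of two independent uniform variables is below $r\le1$ with probability $r(1+\ln(1/r))$. Therefore

$$
p(x)\ge\frac{x}{5a}\Big(1+\ln\frac ax\Big)\qquad(0<x\le a).
$$

We split the integral of $g_b$ over $(0,b]$ into two ranges.

- For $x\le a/\sqrt b$, we have $p(x)\ge x\ln b/(10a)$. Since $\int_0^\infty-\ln(1-e^{-cx})\,dx=\pi^2/(6c)$, this range contributes $O(1/(b\ln b))$.
- For $a/\sqrt b\le x\le b$, we have $p(x)\ge1/(5\sqrt b)$. This range contributes $O(be^{-\sqrt b/5})$.

Now (2) gives $\mathcal R(T)=O\big(1/(b^2\ln b\,\ln T)\big)$, which is the upper bound in (b).

**Lower bound.** We first bound the effect of a small shift. The joint density of $(\xi,S)$ at $(z,s)$ is

$$
\frac{\varphi_\sigma(z)}{2\rho|z|}\ \mathbf 1\Big\{\frac s{1+\rho}\le|z|\le\frac s{1-\rho}\Big\}.
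$$

For fixed $s$, this function of $z$ is monotone on each of two intervals, and is at most $\varphi_\sigma(s/2)/(\rho s)$. A shift by $y$ therefore changes it by at most $4y\,\varphi_\sigma(s/2)/(\rho s)$ in $L^1(dz)$. Integrate this bound over $s>y$, and use $\mathbb P(S\le y)=O(y)$ for the rest. For some constant $K$,

$$
d_{\mathrm{TV}}\big((\xi,S),(\xi+y,S)\big)\le Ky\ln(1/y)\qquad(0<y\le1/e). \tag{12}
$$

Use the prior of A.2 with

$$
k=\lceil\log_A(4T^4)\rceil,\quad m=\lceil\log_2T^2\rceil,\quad n=mk,\quad \ell=2n,\quad \delta=\frac1{8Knk\ln k}.
$$

Fix a start $u$, and condition as in A.2. Each node at levels $1,\dots,n$ has two possible response laws, according to whether it lies on $\gamma_u$. The shift between them is at most $\delta n$. By (12), their total variation distance is at most $1/(4k)$ for large $T$.

Draw the two responses from a maximal coupling, independently across nodes and independently of $\gamma_u$. Call a node *marked* if its two responses differ.

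Split the $n$ levels into $m$ blocks of length $k$. For a given block, let $v$ and $w$ be the nodes of $\gamma_u$ at its top and bottom. Let $\mathcal C(v)$ be the set of descendants $k$ levels below $v$ whose path from $v$, excluding $v$ itself, has no marked node. Call the block *dark* if $w\in\mathcal C(v)$ and $|\mathcal C(v)|\ge T^4$.

Given the path and the marks in earlier blocks, a block fails to be dark with probability at most

$$
k\cdot\frac1{4k}+\frac{T^4}{A^k}\le\frac12 .
$$

So no block is dark with probability at most $2^{-m}\le T^{-2}$. This event is independent of whether $u$ is queried.

Now fix a block. Condition on all coupled responses, on all other noise, on $v$, and on the block being dark. Then $w$ is uniform on $\mathcal C(v)$. Until $w$ is queried, the planner sees exactly what it would see if $\gamma_u$ ended at $v$, and that sequence of responses does not depend on $w$. So $w$ is among the first $T^2$ queries counted by $N_u$ with probability at most $T^2/T^4$. This probability is zero if $u$ is not queried.

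A hit with $N_u\le T^2$ requires the bottom node of $\gamma_u$ in every block to be among those queries. Hence

$$
\mathbb P(\mathcal H_u)\le\mathbb P(N_u>T^2)+\frac{m+1}{T^2}\,\mathbb P(u\text{ is queried})\le\frac{m+2}{T^2}\,\mathbb EN_u .
$$

Lemma 1 gives $\mathcal R(T)\ge(\tfrac12-o(1))\,\delta$. Since $\delta=\Theta\big(1/(\ln^3T\,\ln\ln T)\big)$, this proves (b). ∎
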